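\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title{Steady-State Competitive Search with a Faulty Satnav: The Networks on Which Probability Matching is Rational}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A treasure lies on an arc of a finite network and $n\geq2$ Searchers race to find it. Each traversal of that arc reveals it with probability $\eps$. A common satnav shows at each branch node a fixed pointer, which is correct with probability $p$. Alpern and Broom proved that on a star, with $\eps=1$, the equilibrium trust in the pointer tends to $p$ as $n$ grows. We determine how far this \textit{probability matching} extends when the Searchers are in steady state, so that their distribution over the arcs does not vary with time. Call a memoryless rule rational if the relative gain from steady deviations, even those based on all the pointers, vanishes as $\eps/n\to0$. We prove that a rule is rational in our model if and only if the intended directions are distributed like the last exits of a Markov chain and the rule is the corresponding form of probability matching. For a shortest-path satnav on a two-way network, a rational rule therefore exists exactly on trees. The reason is that a matcher then visits each arc with frequency equal to its posterior probability given every pointer in the network. When $\eps$ is small, two Searchers suffice. Rivals with a clock can beat matching, but on trees a local counting rule secures a fair share against all strategies as $n\eps\to0$.
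\end{abstract}

\section{Introduction}

We study a race in which $n$ Searchers move about a network looking for a treasure, which is shared by those who find it first. They are guided by the \textit{faulty satnav} of Alpern (2023). This places at each branch node a pointer which is correct with a known \textit{reliability} $p$ and never changes. A Searcher with \textit{trust} $q$ follows the pointer with probability $q$, and otherwise takes one of the other arcs at random. Alpern and Broom (2026) solved the race on a star. They found a unique symmetric equilibrium trust, which exceeds $p$ and tends to $p$ as $n\to\infty$. Thus a large crowd engages in \textit{probability matching}, usually regarded as a mistake. They proposed extending the analysis to larger networks, and to Searchers who know the time.

A star has only one pointer, and this hides the main difficulty. On a larger network every pointer is evidence about the treasure. A Searcher who reacts only to the pointer in front of him seems bound to lose to a rival who has weighed them all. We show that on a tree he need not lose, and we find all the networks and satnavs in our model for which this is so.

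The model differs from that of Alpern and Broom in three ways. The treasure lies on an arc. It is noticed with probability $\eps\in(0,1]$ on each traversal. Finally the Searchers are \textit{steady}: given the pointers, the distribution of a Searcher's position does not depend on time. This describes foragers or patrols who were already roaming when the treasure became available, and do not know when that happened. The game of Alpern and Broom is exactly the case of a star, trust strategies and $\eps=1$. We call a memoryless rule \textit{rational} if the relative gain from the best steady deviation vanishes as $\eps/n\to0$. The deviator may use the map, all the pointers and unlimited memory. The limit covers a large crowd with perfect detection, and also two Searchers looking for something hard to see.

Our main result, Theorem \ref{main}, is that a rational memoryless rule exists if and only if the directions which the satnav intends to give follow a \textit{trail law}. This means that they are distributed like the most recent exits of a target which wandered at random before stopping. The rule is then unique, and it is probability matching, with weights that reflect the prior. Every strongly connected network carries trail laws. For a satnav which computes shortest paths on a two-way network, the condition holds exactly when the network is a tree (Theorem \ref{trees}).

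Behind this lies an identity, Theorem \ref{post}. Under a trail law, a matcher traverses each arc with frequency equal to its posterior probability given \textit{all} the pointers. He carries out the full Bayesian calculation by walking, although he remembers nothing. The resulting guarantee does not depend on $p$ (Theorems \ref{kem} and \ref{fair}). For example, on a tree with $m$ arcs, diameter $d$ and a uniform prior, trust $p$ earns at least
\[
\frac{1}{n(1+\delta)},\qquad \delta=\min\Big\{2md\log\frac{1}{1-\eps},\ \frac mn\Big\},
\]
against any steady rivals, even if they collude. Any symmetric equilibrium trust lies within $3\sqrt\delta$ of $p$. For fixed $n$ and small $\eps$ there is exactly one such trust (Theorem \ref{exact}).

Steadiness cannot simply be dropped, since a rival with a clock can beat a matcher. Theorem \ref{clock} treats the game with unrestricted strategies on any tree. There a rule using local pointers and local counts secures a fair share as $n\eps\to0$. We do not solve the game with both perfect detection and a common starting node on networks other than the star.

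\section{Literature Review}

We discuss work on search first, and then work on matching together with the tools that we borrow.

\subsection{Literature on Competitive Search}

Nakai (1986) solved a race between two Searchers who distribute effort freely over boxes with exponential detection. Korman and Rodeh (2018) study many Searchers who open boxes in rounds. Nakajima (2026) finds the symmetric equilibrium of a one-round game in which noisy clues have been pooled. In these models the players are handed the distribution of the treasure and need not travel. The closest work to ours is Alpern and Broom (2026), described above.

The satnav model originates in the study of ant trails by Fonio et al (2016). Boczkowski et al (2021) give noise thresholds for a single Searcher on a tree, with or without memory. Alpern (2023) finds the degree-dependent trust which minimizes a single Searcher's expected time on a tree, and in general it is not $p$. A version of our Theorem \ref{kem} for trees can be read off from his recursion by setting $q=p$.

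\subsection{Literature on Probability Matching}

When each of several prizes is won with probability proportional to effort, it is an equilibrium to divide effort in proportion to their values. This is due to Friedman (1958), and it is the game to which ours reduces in the limit. Bell and Cover (1980) prove a related result for investors. In ecology the same allocation appears as the Ideal Free Distribution (Fretwell and Lucas, 1969; Parker, 1978). Cantrell et al (2012) study the evolutionary stability of dispersal rules which produce it. Baddeley et al (2019) propose that an ant colony achieves such matching by a form of Markov chain sampling. Our contribution is to determine when the local response to faulty pointers is such a sampler, and what it then guarantees in a race.

We use the Markov chain tree theorem (Anantharam and Tsoucas, 1989) and Kemeny's constant (Kemeny and Snell, 1960); see Pitman and Tang (2018) for both. Sabato et al (2024) apply the tree theorem to a different inference problem, that of locating the source of a diffusion. The cancellation of a normalizing constant in the proof of Theorem \ref{kem} is a device familiar from spin glasses (Nishimori, 2001).

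\section{Competitive Search on a Network}

The network is a finite strongly connected directed graph with $m$ arcs, each taking one period to traverse. Loops and parallel arcs are allowed. Node $x$ has $k_x+1$ outgoing arcs and is a \textit{branch node} if $k_x\geq1$. We assume that there is at least one branch node. A \textit{two-way network} comes from a connected simple graph by replacing each edge, or \textit{road}, by two opposite arcs $e$ and $\bar e$. We call it a \textit{tree} if that graph is a tree.

The intended directions form a \textit{route map} $\tau$. This selects an outgoing arc $\tau_x$ at every node, so that the selected arcs contain exactly one circuit. Following them from any node leads into this circuit, which contains the treasure arc $H$. A \textit{route law} is a distribution $\nu$ of the pair $(H,\tau)$ under which, given $\tau$, the arc $H$ is uniform on the circuit. We require that every arc has positive probability of being $H$.

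A \textit{shortest-path satnav} on a two-way network is a route law in which the circuit is $\{H,\bar H\}$ and every other node is directed along a shortest path to this road. Ties may be broken in any way. A tree has one route map for each road, so on a tree a route law is just a positive prior on the roads.

Given $(H,\tau)$, the pointers $\omega=(\omega_x)$ are independent. If $\tau_x=e$ at a branch node, then $\omega_x=s$ with probability
\[
K_x(s|e)=\begin{cases}p,&s=e,\\ (1-p)/k_x,&s\neq e,\end{cases}
\qquad\text{where }\frac1{k_x+1}<p<1.
\]
At other nodes $K_x=1$. We write $\pi(h)=\Pr(H=h\mid\omega)$ for the posterior, suppressing $\omega$. It is positive on every arc.

A \textit{strategy} assigns to each $\omega$ a random walk $X_1,X_2,\ldots$ along the arcs, which need not be Markov. Given $\omega$, the walks are independent of $(H,\tau)$, and independent of each other unless we allow collusion. Each traversal of $H$ detects the treasure independently with probability $\eps$. Those who detect it in the earliest period divide a unit prize equally. A strategy is \textit{steady} if, given $\omega$, the distribution $\rho$ of $X_t$ does not depend on $t$. We call $\rho$ its \textit{frequency}.

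A \textit{memoryless rule} leaves $x$ by the arc $e$ with a probability $Q_x(\omega_x,e)$ depending only on the node and its pointer. Unless stated otherwise it starts from a stationary distribution (any one, if there are several), and so it is steady. The star of Alpern and Broom is a single node with $k+1$ loops, each standing for a trip along a ray and back.

\medskip
\textbf{Definition}: Fix the network, the route law and $p$. Suppose that $n-1\geq1$ Searchers use a given steady strategy, and let $V(n,\eps)$ be the supremum of the payoffs which the remaining Searcher can get from steady strategies. The given strategy is \textit{rational} if $\limsup nV(n,\eps)\leq1$ as $\eps/n\to0$.
\medskip

The posterior is a mixture of uniform distributions on circuits, so the arcs into any node have the same total mass as the arcs out of it. Hence $\pi$ is stationary for the walk which chooses among outgoing arcs in proportion to $\pi$. We call this the \textit{posterior walk}. On the face of it, each of its steps requires knowledge of every pointer.

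\subsection{Probability Matching Computes the Posterior}

Give the arcs positive weights $a(e)$, summing to $1$ over the arcs out of each node. The \textit{trail law} with these weights is
\begin{equation}\label{trail}
\nu(h,\tau)=\frac1{Z_0}\prod_x a(\tau_x)\qquad\text{for $h$ on the circuit of $\tau$},
\end{equation}
where $Z_0$ is a normalizing constant. It arises when a target has long been wandering with transition probabilities $a$, stops on the arc $H$, and leaves at each node a trace $\tau_x$ of its last exit (Anantharam and Tsoucas, 1989). The \textit{matching rule} for these weights applies Bayes' rule to the local pointer alone:
\begin{equation}\label{match}
Q_x(s,e)=\frac{a(e)K_x(s|e)}{c_x(s)},\qquad c_x(s)=\sum_{f\text{ out of }x}a(f)K_x(s|f).
\end{equation}
For the \textit{uniform} weights $a(e)=1/(k_x+1)$, this is trust $q=p$.

We recall the tree theorem. For an irreducible walk with node transition matrix $P$, let $Z_x$ be the sum, over spanning trees directed towards $x$, of the product of the probabilities of their arcs. Then $Z_x$ is the principal minor of $I-P$ obtained by deleting $x$. The stationary probability of $x$ is $Z_x/Z$, where $Z=\sum_xZ_x$.

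If $h$ leaves $x$, the route maps with $h$ on their circuit are precisely the spanning trees directed towards $x$, with $h$ added. So $Z_0$ is the value of $Z$ for the walk $a$, and the prior of $H$ under (\ref{trail}) is the frequency of that walk. It follows that \textit{on a tree every route law is a trail law}. Indeed a prior with equal mass on $e$ and $\bar e$ is the frequency of the walk whose weights at each node are proportional to it, and $H$ determines $\tau$. The uniform prior gives the uniform weights.

To illustrate the next result, take a path of three roads with a uniform prior and $p=3/4$, and suppose both inner pointers point to the right. The likelihoods of the roads, from left to right, are in the ratio $1:3:9$. A matcher leaves each inner node to the right three times as often as to the left, so his frequencies are also $1:3:9$.

\begin{theorem}\label{post}
Under a trail law on any network, and for every $\omega$, the frequency of the matching rule is the posterior $\pi$. That is, the matching rule is the posterior walk.
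\end{theorem}

\begin{proof}
Put $c(\omega)=\prod_xc_x(\omega_x)$. By (\ref{trail}) and (\ref{match}), the joint probability of $(h,\tau,\omega)$ is
\[
\frac1{Z_0}\prod_ya(\tau_y)K_y(\omega_y|\tau_y)=\frac{c(\omega)}{Z_0}\prod_yQ_y(\omega_y,\tau_y).
\]
Let $Z_x(\omega)$ and $Z(\omega)$ be the tree sums of the matcher's walk. If $h$ leaves $x$, summing over $\tau$ gives $c(\omega)Q_x(\omega_x,h)Z_x(\omega)/Z_0$. Summing also over $h$ gives
\begin{equation}\label{law}
\Pr(\omega)=c(\omega)Z(\omega)/Z_0.
\end{equation}
Therefore $\pi(h)=Q_x(\omega_x,h)Z_x(\omega)/Z(\omega)$. By the tree theorem this is the stationary probability of traversing $h$.
\end{proof}

This already explains why matching does well when the treasure is hard to see, even without a steady start.

\begin{proposition}\label{limit}
Assume a trail law, fix $n\geq2$, and let all Searchers start at one node. Suppose that one of them matches. Let the others use fixed strategies for which the proportion of time on each arc converges almost surely, as it does for every finite-state strategy. Then as $\eps\to0$ the matcher's payoff tends to a limit which is at least $1/n$.
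\end{proposition}

\begin{proof}
Let $\rho_i$ denote the limiting proportions of Searcher $i$. Given $H=h$ and the walks, the detection times multiplied by $\eps$ converge in distribution to independent exponential variables with rates $\rho_i(h)$. So whenever $\rho_1$ is positive, and whatever the starting positions, the payoff of Searcher 1 tends to
\begin{equation}\label{lottery}
\E\sum_h\pi(h)\frac{\rho_1(h)}{\rho_1(h)+\cdots+\rho_n(h)}.
\end{equation}
For a matcher $\rho_1=\pi$. Write $\|\cdot\|$ for the sum of absolute values. For any positive probability vector $w$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
\sum_h\frac{\pi(h)^2}{w(h)}=1+\sum_h\frac{(\pi(h)-w(h))^2}{w(h)}\geq1+\|\pi-w\|^2.
\end{equation}
Now take $w=(\rho_1+\cdots+\rho_n)/n$.
\end{proof}

\subsection{A Matcher's Mean Travel Time Does Not Depend on Reliability}

For a given $\eps$ we need to know how quickly a matcher realizes his frequencies. This is a real concern, because a run of wrong pointers can trap him for a time exponential in its length.

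For an irreducible Markov chain on the arcs with stationary distribution $\rho$, let $u_h(e)$ be the mean number of steps from $e$ to $h$, with $u_h(h)=0$. \textit{Kemeny's constant} is
\begin{equation}\label{kdef}
\kappa=\sum_h\rho(h)u_h(e)=\sum_{i=2}^m\frac1{1-\beta_i},
\end{equation}
where $1,\beta_2,\ldots,\beta_m$ are the eigenvalues of the chain. It does not depend on $e$, and the identity also holds for periodic chains. Let $\kappa(\omega)$ be the constant of the posterior walk. Then $\bar\kappa=\E\,\kappa(\omega)$ is the mean time this walk needs to reach $H$. The next result shows that, on average, the traps exactly cancel the help given by correct pointers.

\begin{theorem}\label{kem}
Under a trail law on any network, and for every $p$, we have $\bar\kappa=\kappa_0$, where $\kappa_0$ is Kemeny's constant of the walk $a$ which ignores the pointers. On a tree with diameter $d$ and a uniform prior, $\kappa_0\leq md$.
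\end{theorem}

\begin{proof}
Let $P_\omega$ be the node transition matrix of the matcher. The node and arc transition matrices are the products, in the two orders, of the matrix which chooses an arc out of each node and the matrix which sends each arc to its head. So they have the same nonzero eigenvalues, and
\[
G_\omega(z):=\frac{\det(I-zP_\omega)}{1-z}=\prod_{i=2}^m(1-z\beta_i).
\]
Now $G_\omega(1)$ is the product of the nonzero eigenvalues of $I-P_\omega$. This equals the sum of the principal minors obtained by deleting one node, which is $Z(\omega)$. Logarithmic differentiation and (\ref{kdef}) give
\[
\kappa(\omega)=m-1-G'_\omega(1)/Z(\omega).
\]
The same formula holds for the walk $a$, with $\kappa_0$, $G_0$ and $Z_0$.

Under the product distribution $c(\omega)$ the rows of $P_\omega$ are independent. Their means are the rows of the walk $a$, because $\sum_sc_x(s)Q_x(s,e)=a(e)$. A determinant is linear in each row, so $\sum_\omega c(\omega)G_\omega(z)=G_0(z)$. When we average with the true distribution (\ref{law}), the factor $Z(\omega)$ cancels, and
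\[
\bar\kappa=m-1-\frac1{Z_0}\sum_\omega c(\omega)G'_\omega(1)=m-1-\frac{G_0'(1)}{Z_0}=\kappa_0.
\]

For simple random walk on a tree, the mean time to go from one node to another and back is $m$ times their distance (Levin and Peres, 2017). Kemeny's constant of the node chain is half the stationary average of these times, so it is at most $md/2$. The extra zero eigenvalues of the arc chain add at most $m$. Since $d\geq2$, we get $\kappa_0\leq md$.
\end{proof}

\subsection{Probability Matching Secures a Fair Share}

Put $\lambda=-\log(1-\eps)$. For $\eps<1$ it is convenient to let detection occur at the constant rate $\lambda$ throughout each traversal of $H$. Searchers who detect in the same period are then equally likely to be first. So giving the whole prize to the first of them leaves all expected payoffs unchanged.

\begin{lemma}\label{det}
Let $\eps<1$ and condition on $\omega$ and $H=h$.

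(i) Suppose a group of steady Searchers, who may collude, have frequencies summing to $\sigma$. Their first detection time $T$ satisfies $\Pr(T>t)\geq e^{-\lambda\sigma(h)t}$.

(ii) Suppose a Searcher follows a stationary irreducible chain with frequency $\rho$ and Kemeny's constant $\kappa$. With $\theta=1/(1+2\lambda\kappa)$, his detection time satisfies
\[
\Pr(T\leq t)\geq\theta\,(1-e^{-\lambda\rho(h)t})\qquad\text{and}\qquad\Pr(T\leq t)\geq\rho(h)(1-e^{-\lambda t}).
\]
\end{lemma}

\begin{proof}
Let $N_t$ be the total time spent on $h$ up to the real time $t$, so that $\Pr(T>t)=\E e^{-\lambda N_t}$. In (i) we have $\E N_t=\sigma(h)t$, and Jensen's inequality applies.

In (ii) write $\mu=\rho(h)$. The second bound follows from $\E N_t=\mu t$ and $1-e^{-\lambda N_t}\geq(N_t/t)(1-e^{-\lambda t})$. For the first, note that the mean return time to $h$ is $1/\mu$. So the mean change of $u_h$ in one step from $e$ is $-1+\mathbf 1_{\{e=h\}}/\mu$. Start the chain at $X_0=h$ and sum over $j$ steps to get
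\[
\sum_{i=0}^{j-1}\Pr(X_i=h\mid X_0=h)=\mu j+\mu\,\E[u_h(X_j)\mid X_0=h]\leq\mu j+\kappa,
\]
since $\mu u_h(e)$ is one term of the first sum in (\ref{kdef}). For the stationary chain and integer $t$ this gives
\[
\E N_t^2\leq\mu\sum_{j=1}^t(2\mu j+2\kappa-1)\leq(\mu t)^2+2\kappa\mu t.
\]
Thus $\operatorname{Var}N_t\leq2\kappa\mu t$. This extends to real $t$, because $N_t$ is linear between integers and variance is convex.

The function $g(y)=(1-e^{-y})/y=\int_0^1e^{-yv}\,dv$ is convex and decreasing, and $g(y)\geq1/(1+y)$. Chebyshev's integral inequality gives $g(y+y')\geq g(y)g(y')$. Put $y=\lambda\mu t$ and apply Jensen's inequality to the distribution weighted by $N_t$. We obtain
\[
\Pr(T\leq t)=\E[\lambda N_t\,g(\lambda N_t)]\geq y\,g\Big(\lambda\frac{\E N_t^2}{\E N_t}\Big)\geq y\,g(y+2\lambda\kappa)\geq\theta(1-e^{-y}),
\]
as required.
\end{proof}

We state the guarantee for the posterior walk under any route law, as we shall need this for the converse. Under a trail law the posterior walk is the matching rule and $\bar\kappa=\kappa_0$.

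\begin{theorem}\label{fair}
Take any route law, $n\geq2$ and $\eps\in(0,1]$. Put $\delta=\min\{2\lambda\bar\kappa,\ m/n\}$, where $\lambda=\infty$ if $\eps=1$.

(a) The posterior walk earns at least $1/(n(1+\delta))$ against any steady rivals, who may collude with each other.

(b) If $n-j\geq1$ Searchers use the posterior walk, a coalition of the other $j\geq1$ using steady strategies earns at most $(j/n)(1+2\lambda\bar\kappa)$. When $j=1$ it also earns at most $1/n+\E(1-\eps\pi(H))^{n-1}$.

(c) Suppose that the posterior walk earns at most $(1+\alpha)/n$, with $\alpha\geq0$, against $n-1$ Searchers using a steady strategy of frequency $\rho$. Then
\[
\E\|\rho-\pi\|\leq3\sqrt{\alpha+\delta+\alpha\delta}.
\]
\end{theorem}

\begin{proof}
Condition on $\omega$ and put $\theta=1/(1+2\lambda\kappa(\omega))$, which does not depend on $h$.

(a) Let $\sigma$ be the sum of the rivals' frequencies, so that $\sum_h\sigma(h)=n-1$. By Lemma \ref{det}(i) we may replace their first detection time by an exponential time of rate $\lambda\sigma(h)$, as this can only hurt the walker. The two bounds in Lemma \ref{det}(ii) then show that his conditional payoff is at least each of
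\begin{equation}\label{two}
\theta\sum_h\frac{\pi(h)^2}{\pi(h)+\sigma(h)}\qquad\text{and}\qquad\sum_h\frac{\pi(h)^2}{1+\sigma(h)}.
\end{equation}
The second bound also holds for $\eps=1$. Indeed he is on $h$ in the first period with probability $\pi(h)$, and by Jensen's inequality his mean share is then at least $1/(1+\sigma(h))$. By (\ref{cs}) the two expressions are at least $\theta/n$ and $1/(m+n-1)$. Now average over $\omega$, using $\E\theta\geq1/(1+2\lambda\bar\kappa)$.

(b) Let $\eps<1$ and let $\sigma$ be the sum of the coalition's frequencies. Replace its first detection time by an exponential time of rate $\lambda\sigma(h)$. Replace each walker's time by one which is exponential of rate $\lambda\pi(h)$ with probability $\theta$, and infinite otherwise. By Lemma \ref{det} these changes can only help the coalition. Let $B$ be the number of walkers with finite times. If $B\geq1$, concavity of $v/(v+B)$ bounds the coalition's payoff by
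\[
\sum_h\pi(h)\frac{\sigma(h)/\pi(h)}{\sigma(h)/\pi(h)+B}\leq\frac j{j+B}.
\]
The bound $j/(j+B)$ is trivial if $B=0$. Now $j+B$ is stochastically at least $1+B'$, where $B'$ is binomial with parameters $n-1$ and $\theta$, and
\begin{equation}\label{bin}
\E\frac1{1+B'}=\frac{1-(1-\theta)^n}{n\theta}\leq\frac1{n\theta}.
\end{equation}
Averaging $j/(n\theta)$ over $\omega$ proves the first bound.

For the second, allow any $\eps$ and apply (\ref{bin}) with $\eps\pi(h)$ in place of $\theta$. In the first period a lone deviator earns at most $\sum_h\pi(h)\,\eps\sigma(h)/(n\eps\pi(h))=1/n$. He can earn something later only if all $n-1$ walkers failed in the first period.

(c) Here $\sigma=(n-1)\rho$. Put $D=\|\rho-\pi\|$ and $\eta=\alpha+\delta+\alpha\delta$. Suppose first that $\delta=2\lambda\bar\kappa$. For $w=(\pi+\sigma)/n$ we have $\|\pi-w\|\geq D/2$. So (\ref{cs}) and (\ref{two}) give $\E[\theta(1+D^2/4)]\leq1+\alpha$. Hence
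\[
(\E D)^2\leq\E[\theta D^2]\,\E[1/\theta]\leq4\Big(1+\alpha-\frac1{1+\delta}\Big)(1+\delta)=4\eta.
\]
Suppose instead that $\delta=m/n$, and take $w=(1+\sigma)/(m+n-1)$. Now (\ref{cs}) and (\ref{two}) give $\E\|\pi-w\|^2\leq\eta$. Also $\|w-\rho\|\leq2m/(m+n-1)\leq2\min\{1,\delta\}\leq2\sqrt\eta$. So $\E D\leq3\sqrt\eta$.
\end{proof}

Part (c), with $\alpha=0$, applies to every symmetric equilibrium within any class of steady strategies containing the posterior walk. To express it in terms of trust, assume the uniform trail law and let $\pi_q$ be the frequency of trust $q$, so that $\pi_p=\pi$. Consider the function equal to $\mathbf 1_{\{e=\omega_x\}}-q$ on arcs $e$ leaving a branch node $x$, and to $0$ on other arcs. It takes values in an interval of length $1$. Its mean is $0$ under $\pi_q$, while under $\pi$ it is $p-q$ times the mass of the arcs leaving branch nodes. Therefore
\begin{equation}\label{trust}
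|q-p|\,\Pr(H\text{ leaves a branch node})\leq\tfrac12\,\E\|\pi_q-\pi\|.
\end{equation}
On a tree the probability on the left is at least $1/2$. So every symmetric equilibrium trust satisfies $|q-p|\leq3\sqrt\delta$, as stated in the Introduction.

On a two-way network one may prefer \textit{two-sided detection}, where the treasure can be seen from both arcs of its road. Theorem \ref{fair} then holds with roads in place of arcs and with $\bar\kappa$ doubled. The only change in the proof is that the variance of the time spent on a road is at most twice the sum of the variances for its two arcs.

\subsection{No Other Memoryless Rule is Rational}

We come to the main result. The rules considered may be tailored to the network and the route law, and may differ from node to node.

\begin{theorem}\label{main}
Fix any network, route law and $p$. A memoryless rule is rational if and only if, for some weights $a$, the route law is the trail law (\ref{trail}) and the rule is the matching rule (\ref{match}). There is at most one such rule. For every other memoryless rule, $\liminf nV(n,\eps)>1$ as $\eps/n\to0$.
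\end{theorem}

\begin{proof}
Any sequence with $\eps/n\to0$ has a subsequence on which either $\eps\to0$, or $n\to\infty$ with $\eps$ bounded away from $0$. In both cases $\delta\to0$, and one of the bounds in Theorem \ref{fair}(b) is $(1+o(1))/n$ for $j=1$. So the posterior walk is rational. By Theorem \ref{post} this proves sufficiency.

Conversely, let $Q$ be a memoryless rule with $\liminf nV(n,\eps)\leq1$. Its frequency does not depend on $n$ or $\eps$, so by Theorem \ref{fair}(c) it equals $\pi$ for every $\omega$. Thus $Q$ is the posterior walk. In particular it is unique and all its probabilities are positive. Let $Z_x(\omega)$ and $Z(\omega)$ be its tree sums. Put $L_e(\omega)=\Pr(H=e,\omega)$ and $C(\omega)=\Pr(\omega)/Z(\omega)$. For $e$ leaving $x$, the tree theorem gives
\begin{equation}\label{rigid}
L_e(\omega)=C(\omega)\,Q_x(\omega_x,e)\,Z_x(\omega).
\end{equation}

A spanning tree directed towards $x$ has no arc out of $x$, so $Z_x(\omega)$ does not involve $\omega_x$. Also $H=e$ forces $\tau_x=e$, so $L_e(\omega)/K_x(\omega_x|e)$ does not involve $\omega_x$. Hence $C(\omega)$ equals $K_x(\omega_x|e)/Q_x(\omega_x,e)$ times a function of the other pointers. Changing one pointer therefore multiplies $C$ by a factor which does not depend on the others. It follows that $C(\omega)=A\prod_xC_x(\omega_x)$, for a constant $A$ and positive functions $C_x$. It also follows that
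\[
a(e):=\frac{C_x(s)\,Q_x(s,e)}{K_x(s|e)}
\]
does not depend on $s$. Rescale each $C_x$, adjusting $A$, so that these weights sum to $1$ at each node. Since $\sum_eQ_x(s,e)=1$ we get $C_x=c_x$, so $Q$ is the matching rule for $a$.

Expanding both sides of (\ref{rigid}) now gives
\[
\sum_\tau\nu(e,\tau)\prod_yK_y(\omega_y|\tau_y)=A\sum_\tau\prod_ya(\tau_y)K_y(\omega_y|\tau_y),
\]
where the sums run over route maps with $e$ on their circuit. At a branch node the matrix $K_y$ has eigenvalues $1$ and $p-(1-p)/k_y>0$. So the tensor product of the $K_y$ is invertible, and the functions $\omega\mapsto\prod_yK_y(\omega_y|\tau_y)$ are linearly independent. Comparing coefficients gives (\ref{trail}).
\end{proof}

For the usual kind of satnav, this becomes a condition on the network alone.

\begin{theorem}\label{trees}
For a shortest-path satnav on a two-way network, a rational memoryless rule exists if and only if the network is a tree. The same is true with two-sided detection, provided that ties between shortest paths are broken deterministically.
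\end{theorem}

\begin{proof}
On a tree the route law is a trail law, so matching is rational under either kind of detection. Suppose now that the underlying graph has a cycle $\Gamma$. Orient it and extend it to a route map. This map has positive probability under every trail law, and probability zero under a shortest-path satnav. Theorem \ref{main} gives the first statement.

For the second, suppose $Q$ is rational, with frequency $\rho$. Theorem \ref{fair}(c) gives $\rho(e)+\rho(\bar e)=\pi(e)+\pi(\bar e)=2\pi(e)$. Summing over the roads at a node, we see that $\rho$ and $\pi$ have the same total outflow there. So for $e$ going from $x$ to $y$, with $L_e$ as above,
\[
2L_e=Q_x(\omega_x,e)\sum_{f\text{ out of }x}L_f+Q_y(\omega_y,\bar e)\sum_{f\text{ out of }y}L_f.
\]
Each $L_f$ is a positive multiple of $\prod_zK_z(\omega_z|\tau^f_z)$, where $\tau^f$ is the route map of the road of $f$. Fix $\omega_x$ and $\omega_y$ and use linear independence in the other pointers. All coefficients are nonnegative. So if $Q$ ever moves from $x$ to $y$, the route maps of all the roads at $x$ agree outside $\{x,y\}$. Equivalently, if two of these maps differ at a node $z\neq x$, then $Q$ always moves from $x$ to $z$.

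For any node $z$ of $\Gamma$, the maps of the two roads of $\Gamma$ at $z$ differ at $z$. Going round $\Gamma$ from one of these roads to the other, we find a node $x\neq z$ where two consecutive roads have maps differing at $z$. So every node of $\Gamma$ is the forced successor of a node of $\Gamma$, and the forced moves permute these nodes. No flow leaves this set of nodes, and by stationarity none enters. Since every road has positive frequency, the network is $\Gamma$ itself and $Q$ goes round it in a fixed direction. Then all roads have equal frequency for every $\omega$, so all the functions $L_f$ coincide. This contradicts their linear independence for distinct roads.
\end{proof}

\subsection{For Small $\eps$ the Equilibrium Trust Exists and is Unique}

So far matching has been an equilibrium in the limit. If the Searchers choose only a trust probability, we also obtain an exact equilibrium, as Alpern and Broom did on the star. The result covers every tree with a uniform prior.

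\begin{theorem}\label{exact}
Fix $n\geq2$, $p$ and a network with the uniform trail law. Let each Searcher choose a trust in $(0,1)$ and start in steady state. For all sufficiently small $\eps$ there is exactly one symmetric equilibrium trust $\bar q$, and $\bar q=p+O(\eps)$.
\end{theorem}

\begin{proof}
Let $R_\eps(r,q)$ be the payoff of trust $r$ when the others use $q$. We first show that it extends analytically to $\eps=0$. Fix $\omega$ and $H=h$. The $n$-tuple of positions is a Markov chain with a positive stationary distribution. So its states split into closed irreducible classes, which do not depend on $r$ and $q$.

On one class, with transition matrix $P$, let $\ell_i$ be the number of Searchers on $h$ in state $i$. Some $\ell_i$ is positive. The vector $v$ of payoffs solves $(I-D_\eps P)v=\eps b_\eps$, where $D_\eps=\operatorname{diag}((1-\eps)^{\ell_i})$ and $b_\eps$ is polynomial in $\eps$. The determinant vanishes at $\eps=0$. By Jacobi's formula its derivative there is $\sum_i\ell_iZ_i>0$, where the $Z_i$ are the tree sums of $P$. Cramer's rule now gives the extension, jointly in $(\eps,r,q)$. By (\ref{lottery}),
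\[
R_0(r,q)=\E\sum_h\pi(h)\,\phi\Big(\frac{\pi_r(h)}{\pi_q(h)}\Big),\qquad\phi(y)=\frac y{y+n-1}.
\]

Let $\dot\pi$ be the derivative of $\pi_q$ at $q=p$, and put $F=\E\sum_h\dot\pi(h)^2/\pi(h)$. By (\ref{trust}), $F>0$. Since $\sum_h\pi_q(h)=1$, the function $q\mapsto(\partial_rR_0)(q,q)$ vanishes at $p$, with derivative $-\phi'(1)F\neq0$. By the implicit function theorem, $(\partial_rR_\eps)(q,q)=0$ has exactly one root $\bar q$ near $p$, and $\bar q=p+O(\eps)$. By Theorem \ref{fair}(c) and (\ref{trust}), every equilibrium is near $p$ when $\eps$ is small. So $\bar q$ is the only candidate.

Next, $\partial_r^2R_0(p,p)=\phi''(1)F<0$. So on a fixed open interval $U$ about $p$, the payoff $R_\eps(r,\bar q)$ is concave in $r$ for small $\eps$. Its maximum on $U$ is therefore $R_\eps(\bar q,\bar q)=1/n$. Replacing detection times as in the proof of Theorem \ref{fair}(b) gives
\[
R_\eps(r,\bar q)\leq R_0(r,\bar q)+O(\eps)\leq R_0(r,p)+O(\eps),
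\]
uniformly in $r\in(0,1)$. Finally, $\E\sum_h\pi(h)\phi(\rho(h)/\pi(h))$ is a continuous and strictly concave function of the probability vectors $\rho$, with unique maximum $1/n$ at $\rho=\pi$. By (\ref{trust}) and compactness, $\sup_{r\notin U}R_0(r,p)<1/n$. So no deviation pays when $\eps$ is small.
\end{proof}

\subsection{On Trees, Counting Secures a Fair Share Against Rivals with a Clock}

Take a star with two rays, $p=0.9$ and $n=2$. A matcher's rival can follow the pointer for $\lfloor2/\eps\rfloor$ periods and then switch to the other ray for good. As $\eps\to0$ the rival's payoff tends to
\[
\frac{0.9}{1.9}(1-e^{-3.8})+\frac{0.1}{1.1}e^{-0.2}>0.53.
\]
He gains because the failure of the search so far is itself evidence. The classical response is to search where the updated probability is greatest (Stone, 1975). We show that on a tree this too can be done locally.

Fix a tree of diameter $d$, a prior and $p$. Let $\Lambda$ be an upper bound for $\log(\pi(e)/\pi(f))$ over all $e$, $f$ and $\omega$. Assume $n\lambda\leq1$, and put
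\[
\gamma=\sqrt{n\lambda},\qquad J=\lceil\Lambda/\gamma\rceil+2d,\qquad\psi(j)=\gamma\min\{j,J\}+n\lambda\max\{j-J,0\}.
\]
Let $N_e$ count the Searcher's own earlier traversals of $e$. The \textit{counting rule} leaves $x$ by an arc maximizing $Q_x(\omega_x,e)\exp(-\psi(N_e))$, where $Q$ is the matching rule. Ties are broken in a fixed order.

\begin{theorem}\label{clock}
There is a constant $A$, depending only on the tree, the prior and $p$, with the following property. If $n\lambda\leq1$, the counting rule earns at least $(1-A\sqrt{n\lambda})/n$, from any starting node and against arbitrary strategies of the rivals, who may collude. Hence for fixed $n$, if all Searchers use it, the greatest gain from any deviation tends to $0$ as $\eps\to0$.
\end{theorem}

\begin{proof}
Condition on $\omega$ and on the rivals' walks. Give each arc the score $S_e=\psi(N_e)-\log\pi(e)$. By Theorem \ref{post} the rule takes an outgoing arc of least score. Scores never fall, and a traversal raises a score by at most $\gamma$. Two facts hold at all times.

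(i) If $N_e\geq1$, then $S_e\leq S_f+\gamma$ for every $f$ with the same tail as $e$. This is seen by looking at the last use of $e$.

(ii) $|S_e-S_{\bar e}|\leq\gamma$. This holds because $\pi(e)=\pi(\bar e)$ and a road of a tree is crossed in alternate directions.

Call a traversal of $e$ \textit{late} if $N_e\geq J$ beforehand. We claim that just before a late traversal of $e$,
\begin{equation}\label{greedy}
S_e\leq S_f+2d\gamma\qquad\text{for every arc }f.
\end{equation}
Let $x_0,\ldots,x_l$ be the path from the tail of $e$ to the tail of $f$. Let $e_i$ go from $x_i$ to $x_{i+1}$ for $i<l$, and put $e_l=f$. We show by induction that $S_e\leq S_{e_i}+2i\gamma$. For $i=0$ this is the choice made by the rule. For $i\geq1$, let $e'$ be the reverse of $e_{i-1}$. The induction hypothesis and (ii) give $S_e\leq S_{e'}+(2i-1)\gamma$. If $N_{e'}=0$ this would imply $\gamma J\leq\Lambda+(2d-1)\gamma$, which is false. So (i) applies to $e'$ and $e_i$, completing the induction. Some arc is used infinitely often, and so by (\ref{greedy}) every arc is.

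Put $b=e^{-n\lambda}=(1-\eps)^n$ and $M_f=\max\{N_f-J,0\}$. Let $\mu_t=\max_f\pi(f)b^{M_f}$ at the start of period $t$. We have $\psi(N_f)\leq\gamma J+n\lambda M_f$, with equality if $N_f\geq J$. So if period $t$ is a late traversal of $h$, then (\ref{greedy}) gives $\mu_t\leq e^{2d\gamma}\pi(h)b^{M_h}$. At most $mJ$ periods are not late, and hence
\begin{equation}\label{mu}
\sum_t\mu_t\leq mJ+\frac{e^{2d\gamma}}{1-b}.
\end{equation}

Label the late traversals by $(h,j)$, where $j=M_h\geq0$ beforehand. Let $Y(h,j)$ count the rivals' traversals of $h$ up to and including that period. The weights $w(h,j)=\pi(h)(1-b)b^j$ sum to $1$, and we write $\langle\cdot\rangle$ for the corresponding mean. Counting outright wins only, the payoff is at least
\begin{align*}
\sum_{h,j}\pi(h)\,\eps\,e^{-\lambda(J+j+Y(h,j))}&=\frac\eps{1-b}\big\langle e^{-\lambda(J+Y-(n-1)j)}\big\rangle\\
&\geq\frac1n\exp\big(-\lambda(J+\langle Y\rangle-(n-1)\langle j\rangle)\big),
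\end{align*}
by Jensen's inequality and $1-b\leq n\eps$. Here $\langle j\rangle=b/(1-b)$. A rival's traversal of $f$ in period $t$ is counted in $Y(f,j)$ exactly when $j$ is at least the value of $M_f$ at the start of that period. So it contributes $\pi(f)b^{M_f}\leq\mu_t$ to $\langle Y\rangle$, and $\langle Y\rangle\leq(n-1)\sum_t\mu_t$. Using (\ref{mu}) and $n\lambda/(1-b)\leq1+n\lambda\leq2$, we find
\[
\lambda(J+\langle Y\rangle-(n-1)\langle j\rangle)\leq\gamma^2(mJ+1)+2(e^{2d\gamma}-1)\leq A\gamma.
\]
This proves the guarantee. If $n-1$ Searchers each secure this much, the remaining one gets at most $1/n+A\gamma$.
\end{proof}

\section{Conclusions}

On the star, probability matching spreads a crowd over the rays in proportion to one signal. We have shown that on a tree, and on any network whose directions follow a trail law, the same behaviour combines all the signals exactly. This is why, in steady state and as $\eps/n\to0$, a Searcher with no memory holds his own against rivals who know every pointer. It does not need a crowd if the treasure is hard to see. No other memoryless rule has this property, and under other route laws no memoryless rule has it.

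By Theorem \ref{kem}, the pointers do not shorten a matcher's mean time to reach the treasure. Their value to him lies in winning the race.

Two questions remain. For a shortest-path satnav on a network with cycles, Theorem \ref{trees} shows that informed rivals can beat every memoryless rule. It does not identify the equilibrium when all the Searchers are memoryless. Also, the proof of Theorem \ref{clock} relies on each road being crossed in alternate directions, and we do not know whether a similar counting rule works under trail laws on other networks.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Alpern, S. (2023). The faulty GPS problem: shortest time paths in networks with unreliable directions. Preprint version arXiv:2111.09093.

Alpern, S. and Broom, M. (2026). Competitive search with a faulty satnav (GPS): when probability matching is rational. arXiv:2605.19440.

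Anantharam, V. and Tsoucas, P. (1989). A proof of the Markov chain tree theorem. \textit{Statistics and Probability Letters} 8.

Baddeley, R., Franks, N. and Hunt, E. (2019). Optimal foraging and the information theory of gambling. \textit{Journal of the Royal Society Interface} 16.

Bell, R. and Cover, T. (1980). Competitive optimality of logarithmic investment. \textit{Mathematics of Operations Research} 5.

Boczkowski, L., Feige, U., Korman, A. and Rodeh, Y. (2021). Navigating in trees with permanently noisy advice. \textit{ACM Transactions on Algorithms} 17.

Cantrell, R. S., Cosner, C. and Lou, Y. (2012). Evolutionary stability of ideal free dispersal strategies in patchy environments. \textit{Journal of Mathematical Biology} 65.

Fonio, E. et al (2016). A locally-blazed ant trail achieves efficient collective navigation despite limited information. \textit{eLife} 5.

Fretwell, S. and Lucas, H. (1969). On territorial behavior and other factors influencing habitat distribution in birds. \textit{Acta Biotheoretica} 19.

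Friedman, L. (1958). Game-theory models in the allocation of advertising expenditures. \textit{Operations Research} 6.

Kemeny, J. and Snell, J. L. (1960). \textit{Finite Markov Chains}. Van Nostrand.

Korman, A. and Rodeh, Y. (2018). Multi-round cooperative search games with multiple players. arXiv:1811.01270.

Levin, D. and Peres, Y. (2017). \textit{Markov Chains and Mixing Times}, 2nd ed. American Mathematical Society.

Nakai, T. (1986). A search game with one object and two searchers. \textit{Journal of Applied Probability} 23.

Nakajima, Y. (2026). The shared discovery paradox: how a one-answer rule turns better information into worse search. arXiv:2607.18045.

Nishimori, H. (2001). \textit{Statistical Physics of Spin Glasses and Information Processing}. Oxford University Press.

Parker, G. (1978). Searching for mates. In Krebs, J. and Davies, N. (eds), \textit{Behavioural Ecology: An Evolutionary Approach}. Blackwell.

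Pitman, J. and Tang, W. (2018). Tree formulas, mean first passage times and Kemeny's constant of a Markov chain. \textit{Bernoulli} 24. arXiv:1603.09017.

Sabato, Y., Azaria, A. and Hazon, N. (2024). Source detection in networks using the stationary distribution of a Markov chain. Preprint.

Stone, L. (1975). \textit{Theory of Optimal Search}. Academic Press.

\endgroup
\end{document}
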